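# A short proof of the scale-free planning rates for deterministic dynamics & discounted rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the simple regret of PlaTγPOOS, the planner of Bartlett, Gabillon, Healey, and Valko that needs neither the range of the rewards nor that of the noise. The original analysis splits into six cases and solves for the critical depths with the Lambert $W$ function. We give a short proof, for the same algorithm, of one explicit bound that holds at every noise level. It uses one maximal inequality and one induction. The high-noise and low-noise theorems both follow. The low-noise rates are those derived in the original appendix, whose abbreviated printed form we show cannot be read literally.

## 1 Introduction

We study an agent that may query a simulator a fixed number of times before it commits to a first action. Transitions are *deterministic*, while rewards are *noisy* and *discounted* by a known factor $\gamma$. The agent is judged by its *simple regret*, the value lost through that first action.

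Optimistic algorithms handle this problem when the scales are known: OPD (Hren & Munos, 2008) for exact rewards, and OLOP (Bubeck & Munos, 2010; Leurent & Maillard, 2019) for noisy ones. Bartlett et al. (2019b), henceforth BGHV, removed the need for this knowledge. Their algorithm PlaTγPOOS descends from the optimizers SequOOL and StroquOOL (Bartlett et al., 2019a). Their main result, Theorems 3 and 4, bounds its regret under high and under low noise.

The proof of BGHV is the only one we know. It conditions on a favorable event and runs two inductions. It then goes through six cases twice, first to solve for a depth and then to turn that depth into a rate. Similar equations and case distinctions appear in later work on this family of algorithms (Fiegel et al., 2020).

**Our contributions** We give an analysis that

- bounds the regret on every run, so that there is no failure probability to tune,
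- picks the relevant sampling level by one formula, whatever the noise and the branching factor,
- yields both theorems and also covers the noise levels between them.

We reuse several ideas. Counting the nodes that could displace a good node is the argument of Bartlett et al. (2019a) and BGHV, with roots in SOO (Munos, 2011). Numbering nodes by their first evaluation comes from the analysis of StoSOO (Valko et al., 2013). The subtree of near-optimal nodes is central to the analyses of OPD and OLOP. The exponential-moment bound on an expected maximum is standard (Boucheron et al., 2013). The only result we use without proof is Hoeffding's lemma.

## 2 Background

Let $A$ be a set of $K$ actions and let $\gamma\in(0,1)$. We write $[i:j]$ for the integers from $i$ to $j$ and $\log$ for the natural logarithm.

### 2.1 The planning tree

A *node* is a finite sequence of actions $a$, played from the initial state. Its depth is $h(a)$, and its prefix of length $t$ is $a_{[t]}$. The last action of $a$ has mean reward $r(a)\in[0,R_{\max}]$. Put
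$$u(a)\triangleq\sum_{t=0}^{h(a)-1}\gamma^t\, r(a_{[t+1]}).$$
Let $v(a)$ be the supremum of $u$ over the extensions of $a$, and let $v^\star\triangleq v(\emptyset)$.

As in BGHV, the problem has smoothness $\nu>0$, $\rho\in(0,\gamma]$, and branching factor $\kappa\ge1$ with constant $C>1$. This means that for every $h\ge0$,
$$u(a)\ge v(a)-\nu\rho^h\quad\text{for all }a\in A^h,\tag{1}$$
$$\#\{a\in A^h:\ u(a)\ge v^\star-3\nu\rho^h\}\le C\kappa^h.\tag{2}$$
We call $a$ *near-optimal* if $v(a)\ge v^\star-\nu\rho^{h(a)}$. Every prefix of a near-optimal node is near-optimal.

### 2.2 Planning with a fixed budget

An *evaluation* of $a$ returns $r(a)$ plus a noise that lies in $[-b,b]$ and is centered given the past. *Opening* a node $m$ times evaluates each of its $K$ children $m$ times, and uses $m$ units of the budget $n$.

Statistics are kept per node. We write $T_a$ for the current number of evaluations of $a$ and $\hat r(a)$ for their average, and we define $\hat u$ from $\hat r$ as $u$ is defined from $r$. If the learner outputs the node $a^n$, its simple regret is
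$$r_n\triangleq v^\star-v(a^n_{[1]})\le v^\star-u(a^n).$$
By (1) at the root, $r_n\le v^\star\le\nu$.

## 3 Optimization vs. planning

In optimization, each cell has its own samples. In planning, $\hat u(a)$ also contains the noise of all the ancestors of $a$. This creates two difficulties.

First, the algorithm selects a path after seeing most of its noise, so a concentration bound for a fixed path does not apply. We control all the single-node averages by one random variable $Z$. The rest of the argument is deterministic and gives a bound that is affine in $Z$.

Second, PlaTγPOOS checks only the *last* action of a node before letting it compete. A competitor may therefore have a poorly sampled ancestor, a possibility that the original induction leaves out. We strengthen the induction so that it follows all near-optimal nodes. A poorly sampled ancestor is then far from optimal, and its extra noise is a small fraction of its gap.

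## 4 Deterministic dynamics, stochastic rewards

Figure 1 recalls PlaTγPOOS. We take $n\ge128$ and write $H$ and $P$ for the $h_{\max}$ and $p_{\max}$ of BGHV:
$$H\triangleq\Big\lfloor\frac{n}{2(\log_2n+1)^2}\Big\rfloor,\qquad P\triangleq\lfloor\log_2H\rfloor.$$
The sample sizes are $m_{0,p}\triangleq H$ and $m_{h,p}\triangleq\lceil h2^p\gamma^{2h}\rceil$ for $h\ge1$. A node $a\ne\emptyset$ is a *$p$-node* if $T_{a_{[t+1]}}\ge m_{t,p}$ for all $t<h(a)$.

> **Initialization.** Open the root $H$ times.
>
> **Exploration.** For $h=1,\dots,H$, and for $p=\lfloor\log_2(H/\lceil h^2\gamma^{2h}\rceil)\rfloor$ down to $0$, run *stage* $(h,p)$:
> - A node $a\in A^h$ is *eligible* if it is unopened and $T_a\ge m_{h-1,p}$.
> - Take the $\lfloor H/(h\,m_{h,p})\rfloor$ eligible nodes with largest $\hat u$, or all of them if there are fewer. Open each $m_{h,p}$ times.
>
> **Cross-validation.** For $p\in[0:P]$, let the *candidate* $a^p$ be a $p$-node with largest $\hat u$. For each $t<h(a^p)$, evaluate $a^p_{[t+1]}$ another $\lceil(t+1)\gamma^{2t}H(1-\gamma^2)^2\rceil$ times.
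>
> **Output.** Return a candidate $a^n$ with largest $\hat u$.

*Figure 1. The PlaTγPOOS algorithm of BGHV. We round the cross-validation counts up and break ties by any fixed rule.*

### 4.1 Analysis of PlaTγPOOS

Define
$$\ell\triangleq\frac{\log n}{1-\gamma},\qquad N\triangleq\frac{H}{2C\ell^2},\qquad B\triangleq2b\ell\sqrt{\log(2Kn^2)}.$$
Thus $N$ is $n$ and $B$ is $b$, up to constant and logarithmic factors. Define $d\ge0$ and $h_\circ>0$ by
$$\rho^{-d}=\max(1,\gamma^2\kappa),\qquad Ch_\circ\kappa^{h_\circ}=H.$$
The exponent $d$ plays the role of a near-optimality dimension, and $h_\circ$ is the depth that is affordable with one evaluation per node.

The first lemma contains all the probability that we need.

**Lemma 1.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le b\sqrt{2\log(2Kn^2)}$ such that the following hold at every moment of the run.*

*(a) Every evaluated node satisfies $|\hat r(a)-r(a)|\le Z/\sqrt{T_a}$.*

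*(b) Let $p\in[0:P]$. If $T_{a_{[t+1]}}\ge\max(1,2^p\gamma^{2t})$ for all $t<h(a)$, and in particular if $a$ is a $p$-node, then*
$$|\hat u(a)-u(a)|\le\varepsilon_p\triangleq\ell Z\,2^{-p/2}.$$

The second lemma says how deep the search keeps the near-optimal nodes.

**Lemma 2.** *Suppose that $p\in[0:P]$ and the integer $h\ge1$ satisfy*
$$h\le h_\circ,\qquad 2^p\le N\rho^{dh},\qquad 5\varepsilon_p\le\nu\rho^h.\tag{3}$$
*Then every near-optimal node of depth $h$ is opened at least $m_{h,p}$ times.*

A single choice of $p$ now gives the main bound.

**Theorem 1 (Any noise).** *If $N\ge1$, then for every $b\ge0$ the simple regret of PlaTγPOOS satisfies*
$$\mathbb E r_n\le10\,\nu\,\max\left\{\rho^{h_\circ},\ N^{-1/d},\ \Big(\frac{B^2}{\nu^2N}\Big)^{\frac1{d+2}}\right\},$$
*where the middle term is omitted if $d=0$.*

To state the two theorems of BGHV, we recall their regimes (their Section 5.1 and Table 1). Let $g\ge1$ be their logarithmic factor $g_{n,b}^{\delta,R_{\max}}$, whose exact value plays no role here. Put $\mu(s)\triangleq b^2g/(\nu\rho^s)^2$ and define two depths:

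- $\tilde h$ is the largest $s$ such that $2C\mu(s)\,h^2(\gamma^2\kappa)^h\le H$ for all real $h\in[0,s]$.
- $\bar h$ solves $C\bar h\rho^{-d\bar h}\mu(\bar h)=H$. It is their $\tilde h_1$ if $\gamma^2\kappa\ge1$ and their $\tilde h_2$ otherwise.

The noise is *high* if $\tilde h\gamma^{2\tilde h}\mu(\tilde h)\ge1$ and $\mu(\bar h)\ge1$. It is *low* if both inequalities are reversed, or if $b=0$. Below, $\widetilde{\mathcal O}$ refers to large $n$. It hides powers of $\log(Kn)$ and $g$, and constants that depend only on $\gamma,\rho,\kappa,C$. We do not optimize these constants.

**Theorem 2 (High-noise regime; Theorem 3 of BGHV).** *If the noise is high, then*
$$\mathbb Er_n=\begin{cases}\widetilde{\mathcal O}\Big((n/b^2)^{-1/2}\Big)&\text{if }\gamma^2\kappa\le1,\\[6pt] \widetilde{\mathcal O}\Big(\nu^{\frac d{d+2}}\,(n/b^2)^{-\frac{\log(1/\rho)}{\log(\gamma^2\kappa/\rho^2)}}\Big)&\text{if }\gamma^2\kappa>1.\end{cases}$$

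**Theorem 3 (Low-noise regime; Theorem 4 of BGHV).** *If the noise is low, and more generally if $b\le\nu\rho^{h_\circ}$, then*
$$\mathbb Er_n=\begin{cases}\widetilde{\mathcal O}\big(\nu\rho^{H/C}\big)&\text{if }\kappa=1,\\[6pt] \widetilde{\mathcal O}\Big(\nu\, n^{-\frac{\log(1/\rho)}{\log\kappa}}\Big)&\text{if }\kappa>1.\end{cases}$$

The lemmas are proved in Appendix B and the theorems in Appendix C.

**Comparison with the printed low-noise statement** The rates in Theorem 3 are the ones that BGHV reach at the end of their proof, in their Cases 1.2 and 2.2. Their displayed theorem writes $\rho^n$ for $\rho^{H/C}$, and $n/b^2$ for $n$. The first has to be read with constant and logarithmic factors in the exponent. The second has to be read as a rate in $n$ only, since it would otherwise vanish as $b\to0$. Appendix D shows that both literal readings are false.

## A PlaTγPOOS stays within its budget

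The root costs $H$, and each stage $(h,p)$ costs at most $H/h$. A candidate has depth at most $H+1$, and $\sum_{t\ge0}(t+1)\gamma^{2t}=(1-\gamma^2)^{-2}$. Validating it therefore costs at most $H+(H+1)\le3H$, even if each evaluation is charged as an opening. The total cost is at most
$$(P+1)H(5+\log H)\le2H(\log_2n+1)^2\le n.$$
In particular, at most $Kn$ nodes are evaluated, each at most $n$ times.

## B Proofs of the lemmas

Since $\gamma\le e^{-(1-\gamma)}$ and $\log n\ge4$, for every integer $h\ge0$ we have
$$\gamma^\ell\le\frac1n,\qquad h\gamma^h\le\frac1{1-\gamma}\le\frac\ell4.\tag{4}$$

**Proof of Lemma 1.** Number the nodes in the order of their first evaluation. For $i\in[1:Kn]$ and $s\in[1:n]$, let $S_{i,s}$ be the total noise in the first $s$ evaluations of the $i$-th node. Evaluations that never take place contribute zero. Then (a) holds with
$$Z\triangleq\max_{i,s}|S_{i,s}|/\sqrt s.$$

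Write $S_{i,s}=\sum_jI_j\xi_j$, where $\xi_j$ is the noise in the $j$-th evaluation of the run. The indicator $I_j$ is determined before $\xi_j$ is drawn, and $\sum_jI_j\le s$. Hoeffding's lemma (Hoeffding, 1963) states that a centered variable $\xi\in[-b,b]$ satisfies $\mathbb Ee^{\theta\xi}\le e^{\theta^2b^2/2}$ for all real $\theta$. Hence $\exp\sum_{j\le k}I_j(\theta\xi_j-\theta^2b^2/2)$ is a supermartingale in $k$, and $\mathbb Ee^{\theta S_{i,s}}\le e^{s\theta^2b^2/2}$. For $\theta>0$, Jensen's inequality gives
$$e^{\theta\,\mathbb EZ}\le\sum_{i,s,\pm}\mathbb Ee^{\pm\theta S_{i,s}/\sqrt s}\le2Kn^2e^{\theta^2b^2/2}.$$
Taking logarithms and optimizing $\theta$ gives the bound on $\mathbb EZ$.

In (b), part (a) bounds the error by $Z\sum_{t\ge0}\min(\gamma^t,2^{-p/2})$. Split the sum at $t_0=\lceil\ell/2\rceil$. By (4), $\gamma^{t_0}\le n^{-1/2}\le2^{-p/2}$, so the sum is at most $2^{-p/2}\big(t_0+\frac1{1-\gamma}\big)\le2^{-p/2}\ell$. ∎

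**Proof of Lemma 2.** We use induction on $h$. Conditions (3) pass to smaller depths, and the root is opened $m_{0,p}$ times. We may thus assume the conclusion at all depths $t<h$.

*Step 1) Stage $(h,p)$ is run and is wide enough.* We have $h\le h_\circ\le H$, and (4) gives $2^p\lceil h^2\gamma^{2h}\rceil\le2\ell^2N\le H$. So the stage is run. We claim that
$$Ch\kappa^h\,m_{h,p}\le H.\tag{5}$$
If $m_{h,p}=1$, this is the condition $h\le h_\circ$. Otherwise $1<h2^p\gamma^{2h}\le n^2\gamma^{2h}$. Then $m_{h,p}\le2h2^p\gamma^{2h}$, and $h<\ell$ by (4). Therefore
$$Ch\kappa^hm_{h,p}\le2C\ell^2\,2^p\rho^{-dh}\le2C\ell^2N=H.$$

*Step 2) Every node $c$ eligible at this stage satisfies*
$$\hat u(c)\le u(c)+\varepsilon_p+\tfrac15\big(v^\star-u(c)\big).\tag{6}$$
For a $p$-node this follows from Lemma 1(b), so suppose that $c$ is not one.

We first show that $2^p\gamma^{2h}\le1$. Otherwise, since $\lceil y/2\rceil<\lceil y\rceil$ for $y>1$, we have $m_{t,q}<m_{t,p}$ whenever $1\le t<h$ and $q<p$. So $T_{c_{[t+1]}}\ge m_{t,p}$ means that $c_{[t]}$ was opened at a stage $(t,q)$ with $q\ge p$, which requires $T_{c_{[t]}}\ge m_{t-1,p}$. Starting from the eligibility of $c$ and applying this for $t=h-1,\dots,1$ shows that $c$ is a $p$-node, a contradiction.

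Now let $c_{[t]}$, with $1\le t<h$, be the longest prefix of $c$ that is a $p$-node. It was opened fewer than $m_{t,p}$ times, so by induction it is not near-optimal. Hence
$$v^\star-u(c)\ge v^\star-v(c_{[t]})>\nu\rho^t.$$
By Lemma 1(b), the first $t$ rewards contribute at most $\varepsilon_p$ to $\hat u(c)-u(c)$. Each later reward has been sampled at least once. By Lemma 1(a), together they contribute at most
$$\frac{Z\gamma^t}{1-\gamma}\le\varepsilon_p2^{p/2}\gamma^t\le\varepsilon_p\gamma^{t-h}\le\varepsilon_p\rho^{t-h}\le\frac{\nu\rho^t}5.$$
This proves (6).

*Step 3) Counting.* Let $a\in A^h$ be near-optimal. Its prefixes are near-optimal, so by induction $a$ is a $p$-node. By (1) and Lemma 1(b),
$$u(a)\ge v^\star-2\nu\rho^h,\qquad \hat u(a)\ge v^\star-2\nu\rho^h-\varepsilon_p.$$
If $a$ is opened at a stage $(h,q)$ with $q\ge p$, we are done. Otherwise $a$ is eligible at stage $(h,p)$, and that stage opens $\lfloor H/(hm_{h,p})\rfloor$ other nodes $c$ with $\hat u(c)\ge\hat u(a)$. By (6), each of them satisfies
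$$\tfrac45\big(v^\star-u(c)\big)\le2\nu\rho^h+2\varepsilon_p\le\tfrac{12}5\nu\rho^h,$$
that is, $u(c)\ge v^\star-3\nu\rho^h$. Including $a$, the set in (2) has more than $H/(hm_{h,p})$ elements. By (5) this is more than $C\kappa^h$, a contradiction. ∎

## C Proofs of the theorems

**Proof of Theorem 1.** Let $x$ be the maximum in the statement. Since $r_n\le\nu$, we may assume $x\le1$. Then $1\le Nx^d\le H$, so there is a deterministic $p\in[0:P]$ with
$$Nx^d/2<2^p\le Nx^d.$$
Lemma 1 and the definition of $x$ give $\mathbb E\varepsilon_p\le B/\sqrt{Nx^d}\le\nu x$.

Let $D\ge1$ be the first depth at which (3) fails. If one of its first two conditions fails, then $\rho^D<x$. If the third fails, then $\nu\rho^D<5\varepsilon_p$. In either case,
$$\nu\rho^D\le\nu x+5\varepsilon_p.$$

Take $a^\star\in A^D$ with $v(a^\star)=v^\star$. Lemma 2, applied to its proper prefixes, shows that $a^\star$ is a $p$-node. The choice of $a^p$, Lemma 1(b), and (1) then give
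$$u(a^p)\ge u(a^\star)-2\varepsilon_p\ge v^\star-\nu\rho^D-2\varepsilon_p.$$
Since $H(1-\gamma^2)^2\ge H/\ell^2\ge2^p$, after cross-validation *every* candidate meets the hypothesis of Lemma 1(b) for this $p$. Hence $u(a^n)\ge u(a^p)-2\varepsilon_p$. On every run, therefore,
$$r_n\le\nu\rho^D+4\varepsilon_p\le\nu x+9\varepsilon_p.$$
Taking expectations gives $\mathbb Er_n\le10\nu x$. ∎

**Proof of Theorems 2 and 3.** It remains to compare the three terms of Theorem 1. We take $n$ large in terms of $\gamma,\rho,\kappa,C$, so that in particular $N\ge1$ and $h_\circ\ge1$.

If $\kappa=1$, then $h_\circ=H/C$. If $\kappa>1$, put $\beta=\log(1/\rho)/\log\kappa$. Then $h_\circ\le\log_\kappa n$, and
$$n^{-\beta}\le\rho^{h_\circ}=(Ch_\circ/H)^\beta=\widetilde{\mathcal O}(n^{-\beta}).$$
So the first term gives the rates of Theorem 3. By the definition of $d$, the third term gives the rates of Theorem 2. When $d>0$, we have $\kappa>1$ and $1/d>\beta$, so the middle term is at most the first for large $n$. We can thus drop it, and we have $1/N\le\rho^{dh_\circ}$ for every $d\ge0$.

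*Low noise.* From $\mu(\bar h)\le1$ and $\rho^{-d}\le\kappa$ we get $H\le C\bar h\kappa^{\bar h}$. Hence $\bar h\ge h_\circ$ and $b\le\nu\rho^{\bar h}\le\nu\rho^{h_\circ}$. Whenever $b\le\nu\rho^{h_\circ}$, we have $b^2/(\nu^2N)\le\rho^{(d+2)h_\circ}$. The third term is then $\widetilde{\mathcal O}$ of the first, which proves Theorem 3.

*High noise.* Put $s=\tilde h$, so that $s\gamma^{2s}\mu(s)\ge1$. We use the constraint defining $\tilde h$ three times.

- At $h=s$ it gives $2Cs\kappa^s\le H$, so $s\le h_\circ\le n$.
- If $s\ge1$, then at $h=1$ it gives $\gamma^2\mu(s)\le n$. Thus $1\le s\gamma^{2s}\mu(s)\le n^2\gamma^{2(s-1)}$. By (4), $s\le1+\ell$ in all cases.
- By maximality it is tight at some $h\le s$, so $H\le2C\mu(s)s^2\rho^{-ds}$.

Together these give
$$\rho^{(d+2)h_\circ}\le\rho^{(d+2)s}\le\frac{2C(1+\ell)^2g\,b^2}{\nu^2H}.$$
The first term is therefore $\widetilde{\mathcal O}$ of the third, which proves Theorem 2. ∎

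## D On the printed low-noise rates

This appendix is not used in the proofs. Take $K=C=2$, $\gamma=\rho=1/4$, and $\nu=4/3$. In a first problem, every node has reward $1$. In a second, the constant sequences have reward $1$ and all other nodes have reward $0$. In either problem, choose one first action and set to zero the rewards of its descendants at depth $H+2$. That action now has regret $\rho^{H+1}$.

Both problems satisfy (1). The first has $\kappa=2$. The second has $\kappa=1$, since a non-constant $a\in A^h$ has $u(a)\le v^\star-4\nu\rho^h$.

Let $b=\rho^n$. Then $\mu(H)$ is exponentially small in $n$, so $\tilde h,\bar h\ge H$ for large $n$. The definitions of these depths give $\mu(\bar h)<1$ and $\tilde h\gamma^{2\tilde h}\mu(\tilde h)<1$, so the noise is low.

PlaTγPOOS evaluates no node deeper than $H+1$, so it cannot tell which first action was altered. For one of the two choices, $\mathbb Er_n\ge\rho^{H+1}/2$. Since $H=o(n)$, this exceeds $\nu(n/b^2)^{-\log(1/\rho)/\log\kappa}$ in the first problem, and $\nu\rho^n$ in the second, by a factor exponential in $n$.
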